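\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\thalf}{{\textstyle\frac{1}{2}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill $\Box$ \gap}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Expected Optimal Values of Nonsmooth DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Motivated by stochastic programs with nonconvex recourse, we study the optimal value of a nonsmooth
difference-of-convex (dc) program as a function of its parameters. Optimizing over a continuum destroys the dc property.
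We show that averaging over a random linear cost restores it. Specifically: (i) for a compactly supported cost distribution,
the expected optimal value of every parametric dc program is dc if and only if the distribution has a bounded density, and the
decomposition is explicit; (ii) the dc property extends to Gaussian costs, risk measures and multistage min-max problems, and,
without any constraint qualification, to integer variables and random dc constraints; (iii) a Danskin formula holds for every
dc program at almost every cost vector; and (iv) when the subtracted function is a finite maximum of smooth convex functions,
a sampling algorithm with one convex master problem per iteration computes a d(irectional)-stationary point of the expected
optimal value, given a solver for the second stage.
\end{abstract}

\section{Introduction}

A function is dc if it is the difference of two convex functions. The wide reach of dc programming \cite{PL97,CP21} rests on the
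closure properties of this class, which is preserved by sums, products, compositions, and finite maxima and minima
\cite{Hartman59}. One basic operation is missing from the list, namely optimization over a continuous variable. It is the
operation that produces recourse functions, cost-to-go functions, and the value functions of hierarchical problems.

\gap

Our starting point is the paper of Pang, Razaviyayn and Alvarado \cite{PRA17}. They asked whether the maximum of a continuum of
dc functions is dc. They gave a counterexample, and a positive result for finite sums of products $h_j(y)f_j(x)$. They also
observed that treating the inner variable as a decision variable can weaken stationarity, and they computed d-stationary points
when the inner variable ranges over a finite set. Recent work computes d-stationary points of more general dc programs
\cite{GH26,LHP26}, but does not tell whether a given value function is dc, or even directionally differentiable.

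The known positive results need special structure. A jointly convex program has a convex value function, which is the basis of
the bilevel method in \cite{YYZZ21}. A C$^2$ objective on a fixed compact set has a semiconcave one. Nouiehed, Pang and
Razaviyayn \cite{NPR19} proved the dc property for copositive quadratic programs with fixed matrices. For more general recourse,
the literature has turned to larger classes, the implicitly convex-concave functions \cite{LCPS20,CP21,LC22} and limits of dc
functions \cite{LC23}, and to relaxed notions of stationarity. Three questions arise for a program whose objective is dc jointly
in the parameter and the decision variable.
\begin{description}
\item[\rm (a)] For which distributions of a random linear cost is the expected optimal value always dc?
\item[\rm (b)] Can its directional derivatives be read off from the inner solutions?
\item[\rm (c)] Can a d-stationary point be computed from samples?
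\end{description}
Our main result answers (a) exactly for compactly supported distributions: a bounded density is sufficient
(Theorem~\ref{th:dc}) and necessary (Theorem~\ref{th:necessity}). No smoothness, piecewise structure, or convexity of the inner
problem is assumed. The result cannot be obtained scenario by scenario, since the expectation can be dc when the value function
of every scenario fails to be. Nor does it come from smoothing in the parameter, which is not perturbed at all.
Theorem~\ref{th:danskin} answers (b) affirmatively, although the corresponding deterministic formula is false even for a unique
inner solution. Theorem~\ref{th:constrained} treats dc constraints and integer variables, where the individual value functions
are in general discontinuous. Section~\ref{sec:algorithm} answers (c) for the finite-max objectives of \cite{PRA17}.

\gap

Several of the ingredients are classical. Random linear costs are known to smooth the value of a linear optimization problem as
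a function of its cost vector \cite{Berthet20}, and random right-hand sides to give continuous expected integer recourse
\cite{Schultz93}. We write the optimal value as a minimum of convex value functions, as in Toland's duality \cite{Toland79}.
The key step, Lemma~\ref{lm:injective}, shows that different cost vectors use different members of this family. It is a discrete
relative of the contact-set argument of Alexandrov, Bakelman and Pucci \cite{CC95}. To our knowledge this argument has not
been used before to produce dc decompositions.

\section{The Model and Motivating Problems} \label{sec:model}

Let $Z \subset \R^n \times \R^m$ be compact and convex. Let $\Omega \subset \R^n$ be an open convex set such that
$Z(x) \triangleq \{ y \mid (x,y) \in Z \}$ is nonempty for all $x \in \Omega$. Let $\phi$ and $\varphi$ be finite convex functions
on an open convex set containing $Z$, and put $\zeta \triangleq \phi - \varphi$. We study
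\begin{equation} \label{eq:Q}
Q(x,v) \, \triangleq \, \min_{y \in Z(x)} \, \left[ \, \zeta(x,y) - v^Ty \, \right]
\qquad \mbox{and} \qquad \theta(x) \, \triangleq \, \E \, Q(x,v), \qquad x \in \Omega,
\end{equation}
where the random vector $v \in \R^m$ has a law $\mu$ with finite mean. A change of signs covers maxima. ``Almost every''
refers to Lebesgue measure. Directional derivatives of $Q$, and of the function $\Phi$ below, are taken in $x$.

In a two-stage stochastic program, $\theta$ is the expected recourse cost; a dc first-stage cost can be included in $\zeta$.
For instance, in the secrecy sum-rate problem of \cite{PRA17}, the power budgets $x$ may be chosen first, and the powers $y$ after
their prices are observed. In a pricing problem, $x$ is the decision of a leader, and $v$ is the private preference of a follower who
solves a nonconvex problem. Iterating (\ref{eq:Q}) gives the recursion of dynamic programming with random costs.

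\subsection{A family of convex majorants}

Define the convex value function
\[
\Phi(x,q) \, \triangleq \, \min_{y \in Z(x)} \, \left[ \, \phi(x,y) - q^Ty \, \right].
\]
It is convex in $x$, Lipschitz in $q$ uniformly in $x$, and bounded in absolute value by a multiple of $1 + \| q \|$. Hence
$\Phi$ is continuous, and on each compact subset of $\Omega$ the Lipschitz constant of $\Phi(\bullet,q)$ is $O(1 + \| q \|)$.
For an affine function $\ell(x,y) = a^Tx + b^Ty + c$, which we identify with $(a,b,c)$, let
\[
Q_{\ell}(x,v) \, \triangleq \, \min_{y \in Z(x)} \, \left[ \, \phi(x,y) - \ell(x,y) - v^Ty \, \right]
\, = \, \Phi(x,v+b) - a^Tx - c .
\]
Given a compact family ${\cal F}$ of affine functions, consider the lifted problem of minimizing
$\phi(x,y) - \ell(x,y) - v^Ty$ over $(y,\ell) \in Z(x) \times {\cal F}$. The two minimizations can be done in either order.
Thus each of the following is equivalent to the optimality of $(y,\ell)$:
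\begin{description}
\item[\rm (A)] $\ell$ minimizes $Q_{\ell}(x,v)$ over ${\cal F}$, and $y$ attains $\Phi(x,v+b)$;
\item[\rm (B)] $y$ solves the program in (\ref{eq:Q}) with $\varphi$ replaced by the pointwise maximum of ${\cal F}$, and $\ell$
attains that maximum at $(x,y)$.
\end{description}
Let ${\cal L}$ be the family of affine functions that support $\varphi$ at some point of $Z$. It is compact and its pointwise maximum
equals $\varphi$ on $Z$, so $Q = \min_{\ell \in {\cal L}} Q_{\ell}$. Therefore $Q$ has the continuity and Lipschitz properties just
stated for $\Phi$. We fix $L$ such that $\| b \| < L$ for all $(a,b,c) \in {\cal L}$.

The function $Q(x,\bullet)$ is concave, and $-y$ is a supergradient whenever $y$ is a minimizer in (\ref{eq:Q}). So for each $x$
and almost every $v$ the minimizer is unique; it is $y(x,v) = -\nabla_v Q(x,v)$.

\section{Difference-Convexity: Convex Constraints}

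Up to an affine term, $Q_{\ell}(\bullet,v)$ depends on $(\ell,v)$ only through $v+b$. The next lemma selects a nearly tight
majorant for every $v$ in such a way that no value of $v+b$ is used twice.

\begin{lemma} \label{lm:injective} \rm
For every $x \in \Omega$ and $\varepsilon > 0$ there is a Borel map $v \mapsto \ell_v = (a_v,b_v,c_v) \in {\cal L}$ with finitely
many values such that $Q_{\ell_v}(x,v) \leq Q(x,v) + \varepsilon$ for all $v$, and $v \mapsto v + b_v$ is one-to-one.
Consequently, for every Borel function $h \geq 0$,
\begin{equation} \label{eq:volume}
\int_{\R^m} h(v + b_v) \, dv \, \leq \, \int_{\R^m} h(q) \, dq .
\end{equation}
\end{lemma}

\pf By compactness of $Z$, there is a finite family ${\cal F} = \{ \ell_1, \ldots, \ell_I \} \subseteq {\cal L}$ whose maximum is
at least $\varphi - \varepsilon$ on $Z$. Then $\min_i Q_{\ell_i} \leq Q + \varepsilon$. Let $i(v)$ be the smallest index minimizing
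$Q_{\ell_i}(x,v)$, and put $\ell_v \triangleq \ell_{i(v)}$.

Suppose that $v + b_v = v' + b_{v'} = q$, and let $y$ attain $\Phi(x,q)$. The pair $(y,\ell_v)$ satisfies (A) for $v$, and
$(y,\ell_{v'})$ satisfies (A) for $v'$. By (B), the point $y$ is optimal for both cost vectors, and both $\ell_v$ and $\ell_{v'}$
attain the maximum of ${\cal F}$ at $(x,y)$. Hence $(y,\ell_{v'})$ satisfies (B), and therefore (A), for $v$. This gives
$i(v) \leq i(v')$. By symmetry $i(v) = i(v')$, so $b_v = b_{v'}$ and $v = v'$.

The map $v \mapsto v + b_v$ thus translates the Borel sets $\{ v \mid i(v) = i \}$, which partition $\R^m$, onto disjoint sets.
This implies (\ref{eq:volume}). \eop

Call a probability density $\rho$ {\sl admissible} if $(1 + \| v \|)^{m+3} \rho(v)$ is bounded. Bounded densities with compact
support are admissible, and so are Gaussian densities. The function
$\bar{\rho}(q) \triangleq \sup \{ \rho(v) \mid \| v - q \| < L \}$ is lower semicontinuous and has the same decay. Thus
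\begin{equation} \label{eq:W}
W(x) \, \triangleq \, \int_{\R^m} \Phi(x,q) \, \bar{\rho}(q) \, dq
\end{equation}
is a finite convex function on $\Omega$. For $x', x'' \in \Omega$, $\lambda \in [0,1]$ and $x = \lambda x' + (1-\lambda) x''$, write
\[
\Delta h \, \triangleq \, \lambda \, h(x') + (1 - \lambda) \, h(x'') - h(x).
\]
A function $h$ is convex exactly when $\Delta h \geq 0$ for all such choices.

\begin{theorem} \label{th:dc} \rm
Let $v$ have an admissible density. For all $x'$, $x''$ and $\lambda$,
\begin{equation} \label{eq:main}
\E \, \left[ \, \Delta Q(\bullet,v) \, \right]^+ \, \leq \, \Delta W .
\end{equation}
In particular $W - \theta$ is convex, and $\theta = W - (W - \theta)$ is dc on $\Omega$.
\end{theorem}

\pf Apply Lemma~\ref{lm:injective} at the intermediate point $x$. We have $Q \leq Q_{\ell_v}$ at $x'$ and $x''$, and
$Q \geq Q_{\ell_v} - \varepsilon$ at $x$. Since $\Delta$ vanishes on affine functions,
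\[
\Delta Q(\bullet,v) \, \leq \, \Delta \Phi(\bullet,v + b_v) + \varepsilon .
\]
The right-hand side is positive because $\Phi(\bullet,q)$ is convex. Also $\rho(v) \leq \bar{\rho}(v + b_v)$. By (\ref{eq:volume}),
\[
\E \, [ \, \Delta Q(\bullet,v) \, ]^+ \, \leq \, \varepsilon + \int \Delta \Phi(\bullet,v + b_v) \, \bar{\rho}(v + b_v) \, dv
\, \leq \, \varepsilon + \int \Delta \Phi(\bullet,q) \, \bar{\rho}(q) \, dq \, = \, \varepsilon + \Delta W .
\]
Letting $\varepsilon \downarrow 0$ gives (\ref{eq:main}), and hence $\Delta \theta \leq \Delta W$. \eop

Three comments concern the scope of the theorem.

\gap

$\bullet$ The function $W$ is an integral of optimal values of convex programs. It depends on $\varphi$ only through the number $L$.

\gap

$\bullet$ Randomness is needed only in the directions of nonconvexity. If $\varphi$ depends on $y$ only through its projection onto a
subspace $S$, then $v \mapsto v + b_v$ maps $S$ into $S$. The same proof then applies to a cost vector with an admissible density on $S$.

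\gap

$\bullet$ It is not enough for $\zeta$ to be dc in $x$ alone. As in \cite[Example~1]{PRA17}, let $g$ be any function with Lipschitz
constant 1 in the $\ell_1$-norm. Take $\zeta(x,y) = g(y) + 2 \| x - y \|_1$, with $y$ in a box containing $\Omega$. Then
$Q(x,v) = g(x) - v^Tx$ whenever $\| v \|_{\infty} \leq 1$.

\subsection{Consequences}

The function $V \triangleq W + (W - \theta)$ is convex. Since $|t| = 2t^+ - t$, inequality (\ref{eq:main}) yields
\begin{equation} \label{eq:L1}
\E \, | \, \Delta Q(\bullet,v) \, | \, \leq \, \Delta V .
\end{equation}
In the terminology of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ89}, $x \mapsto Q(x,\bullet)$ is a delta-convex mapping into $L^1(\mu)$.

\begin{corollary} \label{co:calculus} \rm
Let all cost vectors below have admissible densities.
\begin{description}
\item[\rm (a)] (Risk measures) If ${\cal R}$ is convex and Lipschitz on $L^1(\mu)$, then $x \mapsto {\cal R}(Q(x,\bullet))$ is dc.
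This covers the conditional value-at-risk and the mean absolute deviation.
\item[\rm (b)] (Mean response) If $\rho$ is Lipschitz with compact support, then each component of $x \mapsto \E \, y(x,v)$ is dc.
\item[\rm (c)] (Several stages) For $t = 1, \ldots, T$, let $(Z_t,\Omega_t,\zeta_t)$ be as in Section~\ref{sec:model}, with the
$y$-projection of $Z_t$ contained in $\Omega_{t+1}$. Let $\theta_{T+1}$ be dc on the open convex set $\Omega_{T+1}$, and
\[
\theta_t(x) \, \triangleq \, \E \, \operatorname*{opt}_{y \in Z_t(x)} \, \left[ \, \zeta_t(x,y) + \theta_{t+1}(y) - v_t^Ty \, \right],
\]
where each ``opt'' is either a minimum or a maximum. Then every $\theta_t$ is dc on $\Omega_t$.
\end{description}
\end{corollary}

\pf (a) Let $C$ be a Lipschitz constant of ${\cal R}$. By convexity of ${\cal R}$ and (\ref{eq:L1}),
\[
\Delta \, [ \, {\cal R}(Q) \, ] \, \geq \, {\cal R}( Q(x,\bullet) + \Delta Q ) - {\cal R}( Q(x,\bullet) ) \, \geq \, - C \, \Delta V .
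\]
Thus ${\cal R}(Q) + CV$ is convex. (b) Integration by parts gives $\E \, y_i(x,v) = \int Q(x,v) \, \partial_i \rho(v) \, dv$. The positive
and negative parts of $\partial_i \rho$ are multiples of admissible densities. (c) Apply Theorem~\ref{th:dc} by backward induction,
changing signs at the stages that maximize. \eop

Inequality (\ref{eq:L1}) also has a consequence for individual scenarios, which the next section needs.

\begin{corollary} \label{co:lines} \rm
Fix a compact segment in $\Omega$. For almost every $v$, the restriction of $Q(\bullet,v)$ to the segment is a difference of two
Lipschitz convex functions.
\end{corollary}

\pf Take $\rho$ Gaussian. Divide the segment into $k$ equal parts, and let $S_k(h)$ be the sum of the absolute changes of slope of
the piecewise linear interpolant of $h$. Summing (\ref{eq:L1}) over consecutive triples of nodes gives
$\E \, S_k(Q(\bullet,v)) \leq S_k(V)$. By convexity, $S_k(V)$ is at most twice the Lipschitz constant of $V$ on the segment. Fatou's lemma
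shows that, for almost every $v$, $S_k(Q(\bullet,v))$ is bounded along a subsequence. Separating the upward and downward changes of slope
writes the corresponding interpolants as differences of convex functions with uniformly bounded values and slopes. The
Arzel\`a--Ascoli theorem completes the proof. \eop

\section{Directional Derivatives and Stationarity}

A point $x$ of a convex set $X \subset \Omega$ is {\sl d-stationary} for $\theta$ if $\theta'(x;x' - x) \geq 0$ for all $x' \in X$.
One would like to test this condition in the lifted space, using only first-order information on $\zeta$ at $(x,y(x,v))$. Results
of this kind for nonconvex programs usually need uniqueness of multipliers or second-order conditions \cite{BS00}. The test can fail
even if the inner solution is unique and the program is {\sl good} in the sense of \cite{PRA17}, that is, $\varphi$ is C$^1$.

\begin{example} \label{ex:failure} \rm
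Let $Z = [-1,1]^2$, $\phi(x,y) = 2 \max(x, 2y^2 - x)$ and $\varphi(x,y) = 3y^2$, so that $\zeta(x,y) = 2|x - y^2| - y^2$. Let $v = 0$.
At $x = 0$ the unique minimizer is $y = 0$, and $\zeta'((0,0);(d,e)) = 2|d| \geq 0$. However, $Q(x,0) = \max(-x,-2x)$ is strictly
decreasing. Thus $x = 0$ is not even Clarke stationary for $Q(\bullet,0)$. \hfill $\Box$
\end{example}

This failure is confined to a null set of cost vectors. For $z \in Z$ and $d \in \R^n$, let ${\cal D}(z,d)$ be the set of
$e \in \R^m$ such that $z + t(d,e) \in Z$ for some $t > 0$.

\begin{theorem} \label{th:danskin} \rm
Fix $x \in \Omega$. For almost every $v$, the function $Q(\bullet,v)$ is directionally differentiable at $x$ and, with
$z \triangleq (x,y(x,v))$, we have for all $d$
\begin{equation} \label{eq:danskin}
Q'(x,v;d) \, = \, \inf_{(a,b) \in \partial \varphi(z)} \left[ \, \Phi'(x,v+b;d) - a^Td \, \right]
\, = \, \inf_{e \in {\cal D}(z,d)} \left[ \, \zeta'(z;(d,e)) - v^Te \, \right].
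\end{equation}
If $\varphi$ is a finite maximum of convex C$^1$ functions, the first infimum may be restricted to the gradients of those active at $z$.
If $\mu$ has a density, bounded or not, then $\theta'(x;d) = \E \, Q'(x,v;d)$.
\end{theorem}

\pf We consider only those $v$ for which the minimizer is unique. Let $D(v,d)$ denote the first infimum in (\ref{eq:danskin}).

\gap

{\sl The two infima agree.} Let $(a,b) \in \partial \varphi(z)$, and let $\ell \in {\cal L}$ be the corresponding supporting function.
Since (B) implies (A), we have $Q_{\ell}(x,v) = Q(x,v)$, and $y(x,v)$ attains $\Phi(x,q)$ for $q = v+b$. Thus, for small $t > 0$,
\[
\frac{\Phi(x+td,q) - \Phi(x,q)}{t} \, = \, \min_{e \, : \, z + t(d,e) \in Z} \left[ \, \frac{\phi(z + t(d,e)) - \phi(z)}{t} - q^Te \, \right].
\]
Difference quotients of convex functions are monotone in $t$. Taking the infimum over $t$ therefore gives
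\[
\Phi'(x,v+b;d) - a^Td \, = \, \inf_{e \in {\cal D}(z,d)} \left[ \, \phi'(z;(d,e)) - a^Td - b^Te - v^Te \, \right].
\]
Now take the infimum over $(a,b)$, and use $\varphi'(z;(d,e)) = \max_{(a,b) \in \partial \varphi(z)} ( a^Td + b^Te )$. For a finite
maximum, the active gradients suffice in the last identity.

\gap

{\sl Upper bound.} Fix $d$. By Corollary~\ref{co:lines}, $Q'(x,v;d)$ exists for almost every $v$. Each of the above functions
$Q_{\ell}(\bullet,v)$ majorizes $Q(\bullet,v)$ and agrees with it at $x$. Hence $Q'(x,v;d) \leq D(v,d)$.

\gap

{\sl Lower bound.} The Borel function $\psi(q) \triangleq \Phi'(x,q;d)$ may be discontinuous, which is the cause of
Example~\ref{ex:failure}. Fix $\delta > 0$ and a closed ball $B \subset \R^m$, and let $B'$ be the concentric ball with radius larger
by $L$. By Lusin's theorem, there is a compact set $K \subseteq B'$ such that the restriction of $\psi$ to $K$ is continuous and
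$B' \setminus K$ has measure less than $\delta$.

Let $t_k \downarrow 0$. Apply Lemma~\ref{lm:injective} at the point $x + t_kd$ with $\varepsilon = t_k^2$, and denote the resulting
map by $\ell^k_v = (a^k_v,b^k_v,c^k_v)$. By convexity of $\Phi(\bullet,q)$,
\begin{equation} \label{eq:quotient}
\frac{Q(x + t_kd,v) - Q(x,v)}{t_k} \, \geq \, \frac{Q_{\ell^k_v}(x + t_kd,v) - Q_{\ell^k_v}(x,v)}{t_k} - t_k
\, \geq \, \psi(v + b^k_v) - (a^k_v)^Td - t_k .
\end{equation}
By (\ref{eq:volume}), each set $\{ v \in B \mid v + b^k_v \notin K \}$ has measure less than $\delta$. By Fatou's lemma, the vectors
that belong to all but finitely many of these sets form a set of measure at most $\delta$. For any other $v \in B$, there is a
subsequence along which $v + b^k_v \in K$ and $\ell^k_v$ converges to some $\ell = (a,b,c) \in {\cal L}$. Passing to the limit in
$Q_{\ell^k_v}(x + t_kd,v) \leq Q(x + t_kd,v) + t_k^2$ gives $Q_{\ell}(x,v) = Q(x,v)$. Since (A) implies (B) and the minimizer is unique,
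$(a,b) \in \partial \varphi(z)$. Passing to the limit in (\ref{eq:quotient}) then gives
\[
Q'(x,v;d) \, \geq \, \psi(v + b) - a^Td \, \geq \, D(v,d),
\]
provided the derivative exists. As $\delta$ and $B$ are arbitrary, $Q'(x,v;d) = D(v,d)$ for almost every $v$.

\gap

For almost every $v$, this equality holds simultaneously on a countable dense set of directions. It extends to all $d$ because
$Q(\bullet,v)$ is locally Lipschitz and $D(v,\bullet)$ is Lipschitz. The formula for $\theta'$ follows by dominated convergence. \eop

\section{Necessity of a Bounded Density}

We now prove the converse of Theorem~\ref{th:dc}. The building block is a dc function of size $O(N)$ whose value function has
$N^m$ convex kinks. These kinks stay in place when the cost vector is perturbed. For a function $h$ of one variable, let
$Jh(x) \triangleq h'(x;1) + h'(x;-1)$ denote the jump of its derivative. In this section $Z = [-1,1] \times [0,1]^m$ and
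$\Omega = (-1,1)$, and $c_m$ denotes constants that depend only on $m$.

\begin{lemma} \label{lm:block} \rm
For each integer $N \geq 2$ there are convex functions $f_N$ and $g_N$ on $\R^{1+m}$ that vanish at the origin and have Lipschitz
constant at most $c_mN$, with $g_N$ of class C$^1$, and a set $P_N \subset [0,\frac{1}{4N})$ of $N^m$ points, such that
\[
H_N(x,u) \, \triangleq \, \min_{y \in [0,1]^m} \, \left[ \, f_N(x,y) - g_N(x,y) - u^Ty \, \right]
\]
has the following properties at each $x \in P_N$:
\begin{description}
\item[\rm (a)] $JH_N(x,u) = 2N$ whenever $\| u \|_{\infty} < \thalf$;
\item[\rm (b)] $JH_N(x,u)$ exists and is nonnegative for almost every $u \in \R^m$.
\end{description}
\end{lemma}

\pf Let $w(t) \triangleq |\sin \pi t|/\pi$ on $[0,N-1]$, and let $w(t)$ be the distance to this interval elsewhere. Let $\omega$ be the
convex C$^1$ function with $\omega(0) = \omega'(0) = 0$ whose second derivative is $\pi$ on $(0,N-1)$ and zero outside. Then
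$w + \omega$ is convex, and $\omega$ has Lipschitz constant at most $\pi N$. With $\delta_i \triangleq (4N)^{-i}$, put
\[
g_N(x,y) \, \triangleq \, 4 \sum_{i=1}^m \delta_i \, \omega(y_i/\delta_i), \qquad
f_N(x,y) \, \triangleq \, g_N(x,y) + \Big| \, Nx - \sum_{i=1}^m y_i \, \Big| + 4 \sum_{i=1}^m \delta_i \, w(y_i/\delta_i).
\]
These functions have the stated convexity, smoothness and Lipschitz properties. Since $g_N$ is C$^1$, formula (\ref{eq:danskin})
shows that $H_N'(x,u;\bullet)$ is sublinear for almost every $u$. This gives (b) for any finite set $P_N$.

Let $A_i \triangleq \{ 0, \delta_i, \ldots, (N-1)\delta_i \}$, $A \triangleq \prod_i A_i$ and $\sigma(y) \triangleq \sum_i y_i$. Suppose
$\| u \|_{\infty} < \thalf$. We have $4 \delta_i w(t/\delta_i) \geq 2 \, \mbox{dist}(t,A_i)$, and both sides vanish on $A_i$. So moving
$y_i$ to a nearest point of $A_i$ does not increase the objective, and
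\begin{equation} \label{eq:finite min}
H_N(x,u) \, = \, \min_{y \in A} \, \left[ \, | \, Nx - \sigma(y) \, | - u^Ty \, \right].
\end{equation}
Let $y \neq y'$ in $A$ first differ in coordinate $i$. Then $|y_i - y_i'| \geq \delta_i$, while
$\sum_{j > i} |y_j - y_j'| \leq \frac{N-1}{4N-1} \, \delta_i < \delta_i/4$. Therefore
\[
| \, \sigma(y) - \sigma(y') \, | \, \geq \, {\textstyle \frac{3}{5}} \, \| \, y - y' \, \|_1 \, > \, | \, u^T(y - y') \, | .
\]
It follows that $P_N \triangleq \{ \sigma(y)/N \mid y \in A \} \subset [0,\frac{1}{4N})$ has $N^m$ elements. It also follows that $y$ is the
only minimizer in (\ref{eq:finite min}) at $x = \sigma(y)/N$, and hence at all nearby $x$. This proves (a). \eop

\begin{theorem} \label{th:necessity} \rm
Suppose that $\mu$ has a finite mean but no locally bounded density. Then there are convex functions $\phi$ and $\varphi$ on
$(-2,2)^{1+m}$, with $\varphi$ of class C$^1$, such that $\theta$ is not dc on any neighborhood of $0$.
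\end{theorem}

\pf There is a point $v^*$ on no neighborhood of which $\mu$ is dominated by a multiple of Lebesgue measure. Hence there are
arbitrarily small open cubes, arbitrarily close to $v^*$, on which the ratio of $\mu$ to volume is arbitrarily large. We attach a
scaled copy of the block to each cube of a sequence of such cubes.

For $k \geq 1$ let $t_k \triangleq 4^{-k}$. Choose a smooth function $\chi_k : \R \to [0,1]$ that is supported in $(t_k/2,2t_k)$ and
equals 1 on $I_k \triangleq (3t_k/4,5t_k/4)$. The supports are disjoint. Let $\lambda_k > 0$ be a number depending only on $\chi_k$,
$k$ and $m$, to be fixed below. Choose a center $v^k$ and a side $\eta_k$ such that the cube
$B_k \triangleq \{ v \mid \| v - v^k \|_{\infty} < \eta_k/2 \}$ satisfies
\begin{equation} \label{eq:cube}
\| \, v^k - v^* \, \| \, < \, \lambda_k, \qquad \eta_k \, < \, 4^{-k} \lambda_k, \qquad \mu(B_k) \, > \, \lambda_k^{-m-1} \, \eta_k^m .
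\end{equation}
Put $N_k \triangleq \lceil \lambda_k/\eta_k \rceil$. Then $\lambda_k \leq \eta_k N_k \leq 2 \lambda_k$ and $t_k + P_{N_k} \subset I_k$.
Let $E_k$ be a Borel null set outside of which Lemma~\ref{lm:block}(b) holds at all points of $P_{N_k}$. By Fubini's theorem,
$\mu(v + \eta_k E_k) = 0$ for almost every $v$. Since $B_k$ is open, (\ref{eq:cube}) persists under small moves of $v^k$. We may
therefore assume that $\mu(v^k + \eta_k E_k) = 0$.

Define $f^k(x,y) \triangleq \eta_k f_{N_k}(x - t_k,y) + (v^k - v^*)^Ty$ and $g^k(x,y) \triangleq \eta_k \, g_{N_k}(x - t_k,y)$.
On $(-2,2)^{1+m}$, these convex functions and their Lipschitz constants are bounded by $c_m \lambda_k$. With $z = (x,y)$, put
\[
\phi_k \, \triangleq \, \chi_k(x) \, f^k + (1 - \chi_k(x)) \, g^k + C_k \lambda_k \| z \|^2, \qquad
\varphi_k \, \triangleq \, g^k + C_k \lambda_k \| z \|^2 .
\]
The distributional Hessian of $\chi_k f^k + (1 - \chi_k) g^k$ is $\chi_k \nabla^2 f^k + (1 - \chi_k) \nabla^2 g^k \succeq 0$, plus terms
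bounded by $c_m \lambda_k ( \| \chi_k' \|_{\infty} + \| \chi_k'' \|_{\infty} )$. So $\phi_k$ is convex for some $C_k \geq 1$ that depends
only on $\chi_k$ and $m$. We take $\lambda_k \triangleq 2^{-k}/C_k$. The series
\[
\phi \, \triangleq \, (v^*)^Ty + \sum_k \phi_k, \qquad \varphi \, \triangleq \, \sum_k \varphi_k
\]
converge uniformly, the second together with its gradients. Thus both sums are convex and $\varphi$ is C$^1$.

Since $\phi_k - \varphi_k = \chi_k (f^k - g^k)$, we have
\[
Q(x,v) \, = \, \eta_k \, H_{N_k} \Big( \, x - t_k, \, \frac{v - v^k}{\eta_k} \, \Big), \qquad x \in I_k .
\]
At each point of $t_k + P_{N_k}$, the jump $JQ(x,v)$ equals $2 \eta_k N_k$ for $v \in B_k$, and is nonnegative outside a $\mu$-null set.
Suppose that $\theta$ is dc near $0$. For large $k$, apply dominated convergence to the quotients
$[ \, Q(x+t,v) + Q(x-t,v) - 2Q(x,v) \, ]/t$ as $t \downarrow 0$. This gives
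\[
\sum_{x \in t_k + P_{N_k}} J\theta(x) \, \geq \, 2 \, \eta_k \, N_k^{m+1} \, \mu(B_k)
\, \geq \, 2 \, \left( \, \eta_k N_k/\lambda_k \, \right)^{m+1} \, \geq \, 2 .
\]
The intervals $I_k$ are disjoint and tend to $0$. This contradicts the bounded variation of the right derivative of $\theta$ near $0$. \eop

Theorems~\ref{th:dc} and \ref{th:necessity} together give the characterization announced in the introduction.

\begin{corollary} \rm
For a compactly supported probability measure $\mu$ on $\R^m$, the following are equivalent:
\begin{description}
\item[\rm (a)] $\mu$ has a bounded density;
\item[\rm (b)] $\theta$ is dc for every $n$ and all data $(Z,\Omega,\phi,\varphi)$ as in Section~\ref{sec:model};
\item[\rm (c)] $\theta$ is dc whenever $n = 1$, $Z$ is a box, and $\varphi$ is C$^1$. \hfill $\Box$
\end{description}
\end{corollary}

The construction shows two further things.

\gap

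$\bullet$ {\sl Every scenario can fail to be dc.} Let $m = 1$, and let $\zeta_0$, with value function $Q_0$, be given by
Theorem~\ref{th:necessity} for the Dirac mass at $0$. The objective $\zeta_0(x_1,y) + x_2 y$ is dc, and its value function is
$Q_0(x_1,v - x_2)$. For every $v \in (-1,1)$, this function is not dc on $(-1,1)^2$, as its restriction to the line $x_2 = v$ shows.
By Theorem~\ref{th:dc}, its average over $v \in (-1,1)$ is dc.

\gap

$\bullet$ {\sl The size of $W$ has the right order.} Take $\phi = f_N/N$, $\varphi = g_N/N$, and $v$ uniform on the cube
$\| v \|_{\infty} < \frac{1}{2N}$. Then $\theta'$ has $N^m$ upward jumps of size 2. So the first component of any dc decomposition of
$\theta$ has Lipschitz constant at least $N^m = \| \rho \|_{\infty}$. The Lipschitz constant of $W$ is at most $c_m \| \rho \|_{\infty}$.

\section{dc Constrained Recourse}

In this section $Z$ is a finite union of compact convex sets, each having nonempty slices over $\Omega$. This allows bounded integer
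variables. Let $\zeta_j = \phi_j - \varphi_j$, $j = 0, \ldots, J$, be dc on an open convex set containing $Z$. For
${\bf v} = (v^0, \ldots, v^J)$ and $\beta \in \R^J$, let
\[
Q_{\rm c}(x,{\bf v},\beta) \, \triangleq \, \min_{y \in Z(x)} \left\{ \, \zeta_0(x,y) - (v^0)^Ty \ \Big| \
\zeta_j(x,y) - (v^j)^Ty \, \leq \, \beta_j, \ \ j = 1, \ldots, J \, \right\},
\]
with the value $+\infty$ if there is no feasible point. We cap the cost at a level $P$, which for large $P$ is simply a charge for
infeasibility. No constraint qualification is imposed, and $Q_{\rm c}(\bullet,{\bf v},\beta)$ may be discontinuous.

\begin{theorem} \label{th:constrained} \rm
Suppose that $({\bf v},\beta)$ has a bounded, compactly supported density $\rho$ that is Lipschitz in $\beta$, uniformly in ${\bf v}$.
Then $\theta_P(x) \triangleq \E \min ( P, Q_{\rm c}(x,{\bf v},\beta) )$ is dc on $\Omega$ for every $P \in \R$. The probability that
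the program is feasible is also a dc function of $x$.
\end{theorem}

\pf We merge the objective and the constraints into an improvement function (see, e.g., \cite{SS05}). For $\gamma \in \R^J$ and
$\gamma_0 \triangleq 0$, let
\[
M(x;\gamma,{\bf v}) \, \triangleq \, \min_{y \in Z(x)} \ \max_{0 \leq j \leq J} \, \left[ \, \zeta_j(x,y) - (v^j)^Ty - \gamma_j \, \right].
\]
Then $Q_{\rm c}(x,{\bf v},\beta) \leq \tau$ if and only if $M(x;\beta - \tau {\bf 1},{\bf v}) \leq \tau$, where ${\bf 1}$ is the vector of
ones. We have $P - \theta_P(x) = \int_{-\infty}^P \Pr ( Q_{\rm c} \leq \tau ) \, d\tau$. Substituting $\gamma = \beta - \tau {\bf 1}$ and
using Tonelli's theorem, we obtain
\begin{equation} \label{eq:layer}
\theta_P(x) \, = \, P + \iint R_{\gamma,{\bf v}}( M(x;\gamma,{\bf v}) ) \, d\gamma \, d{\bf v}, \qquad
R_{\gamma,{\bf v}}(t) \, \triangleq \, - \int_{\min(t,P)}^P \rho({\bf v},\gamma + \tau {\bf 1}) \, d\tau .
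\end{equation}
For bounded ${\bf v}$, the term $j = 0$ bounds $M$ from below uniformly in $(x,\gamma)$. Hence the integrand vanishes outside a bounded
set that does not depend on $x$. Change variables to $u^j \triangleq v^j - v^0$, and restrict the integral to $v^0 \in B$ and
$(\gamma,u) \in G$, where $B$ and $G$ are sufficiently large balls.

For fixed $(\gamma,u)$, we use the usual decomposition of a maximum of dc functions, as in \cite[Section~4]{PRA17}. On each convex piece
of $Z$, it puts the program defining $M$ in the form (\ref{eq:Q}), with cost vector $v^0$ and
\[
\phi \, = \, \max_{0 \leq j \leq J} \Big[ \, \phi_j + \sum_{l \neq j} \varphi_l - (u^j)^Ty - \gamma_j \, \Big], \qquad
\varphi \, = \, \sum_{l=0}^J \varphi_l .
\]
Let $M_k$ be the value function on the $k$th piece. Since $M = \min_k M_k$, we have $[\Delta M]^+ \leq \sum_k [\Delta M_k]^+$. Apply
(\ref{eq:main}) to each $M_k$, with $v^0$ uniform on $B$. The resulting functions (\ref{eq:W}) are continuous in $(\gamma,u)$.
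Summing them and integrating over $G$ gives a convex function $\wh{W}$ such that
\begin{equation} \label{eq:M bound}
\int_G \int_B \, [ \, \Delta M \, ]^+ \, \leq \, \Delta \wh{W} .
\end{equation}

Write $R = R_{\gamma,{\bf v}}$. Its right derivative $r(t)$ equals $\rho({\bf v},\gamma + t {\bf 1})$ for $t < P$ and $0$ for $t \geq P$.
So there is a constant $C$, independent of $(\gamma,{\bf v})$, such that $0 \leq r \leq C$ and $r(t) - 2Ct$ is nonincreasing. It follows
that $R(s) \leq R(t) + r(t)(s - t) + C(s - t)^2$ for all $s$ and $t$. On a closed ball in $\Omega$, the functions $M(\bullet;\gamma,{\bf v})$
under consideration have a common Lipschitz constant $C'$, by the estimates of Section~\ref{sec:model}. For $x'$ and $x''$ in that ball,
\[
\Delta \, [ \, R(M) \, ] \, \leq \, C \, [ \, \Delta M \, ]^+ + C \, (C')^2 \left[ \, \lambda \| x' - x \|^2 + (1 - \lambda) \| x'' - x \|^2 \, \right].
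\]
The last bracket equals $\Delta \| \bullet \|^2$. By (\ref{eq:layer}) and (\ref{eq:M bound}), the function
$C \wh{W} + C'' \| \bullet \|^2 - \theta_P$ is convex on the ball for some $C''$. A locally dc function on an open convex set is dc
\cite{Hartman59}, so $\theta_P$ is dc. Finally, for large $P$ the probability of infeasibility is $\theta_{P+1} - \theta_P$. \eop

In particular, a chance constraint on the existence of a feasible recourse decision is a single dc constraint on $x$.

\section{Computing d-Stationary Points} \label{sec:algorithm}

We return to (\ref{eq:Q}) and minimize $\theta$ over a compact convex set $X \subset \Omega$. By Theorem~\ref{th:dc}, methods for general
dc programs \cite{GH26,LHP26} apply in principle. However, every dc decomposition may be exponentially large in $m$. The algorithms below
avoid a decomposition and rely on Theorem~\ref{th:danskin}. Throughout, $\mu$ has a density and a finite second moment.

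Both algorithms require global solutions of sampled second-stage problems, as does any evaluation of $\theta$. These problems are convex
when $\zeta(x,\bullet)$ is convex, as in the bilinearly coupled models of \cite{LCPS20,LC22}; in general they are hard. The algorithms
follow the familiar pattern of stochastic majorization \cite{RSL16,LCPS20}. What is new is the d-stationarity of their limits.

\subsection{The basic algorithm}

Let $\varphi$ be C$^1$. For $\bar{x} \in X$, let $\ell$ be the linearization of $\varphi$ at $(\bar{x},y(\bar{x},v))$, and put
\[
U(x;\bar{x},v) \, \triangleq \, Q_{\ell}(x,v) - Q(\bar{x},v) \, \geq \, Q(x,v) - Q(\bar{x},v).
\]
This function is convex in $x$ and vanishes at $\bar{x}$. Its absolute value and its Lipschitz constant on $X$ are at most
$K(v) \triangleq C(1 + \| v \|)$, for a constant $C$ independent of $\bar{x}$ and $\mu$. Let $\kappa \triangleq \E \, K(v)^2$, and define
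the residual
\[
\Gamma(\bar{x}) \, \triangleq \, - \min_{x \in X} \, \left[ \, \E \, U(x;\bar{x},v) + \thalf \| x - \bar{x} \|^2 \, \right] \, \geq \, 0 .
\]

\begin{center}
\fbox{\parbox[c]{15.5cm}{{\bf Algorithm I.} Start from $x^0 \in X$. At iteration $\nu$, draw a fresh independent sample
$v^1, \ldots, v^{N_{\nu}}$ from $\mu$ and compute the solutions $y(x^{\nu},v^s)$. Let $x^{\nu+1}$ be the minimizer over $X$ of
\begin{equation} \label{eq:master}
F(x) \, \triangleq \, \frac{1}{N_{\nu}} \sum_{s=1}^{N_{\nu}} U(x;x^{\nu},v^s) + \thalf \| \, x - x^{\nu} \, \|^2 .
\end{equation}}}
\end{center}

The master problem (\ref{eq:master}) is a convex two-stage program with $N_{\nu}$ scenarios. Some assumption on $\mu$ is indispensable:
in Example~\ref{ex:failure} we have $U(x;0,0) = 2|x|$, and the algorithm never leaves the nonstationary point $0$.

\begin{proposition} \label{pr:basic} \rm
The function $\Gamma$ is continuous, and its zeros are exactly the d-stationary points of $\theta$ on $X$. For every $T$, the iterates of
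Algorithm~I satisfy
\begin{equation} \label{eq:rate}
\sum_{\nu=0}^{T-1} \E \, \Gamma(x^{\nu}) \, \leq \, \theta(x^0) - \min_X \theta + 2 \kappa \sum_{\nu=0}^{T-1} \frac{1}{N_{\nu}} .
\end{equation}
If $\sum_{\nu} 1/N_{\nu} < \infty$, then almost surely all accumulation points of $\{ x^{\nu} \}$ are d-stationary.
\end{proposition}

\pf Let $\bar{x}^k \to \bar{x}$. For almost every $v$, uniqueness of the minimizer and continuity of $Q$ give
$y(\bar{x}^k,v) \to y(\bar{x},v)$. By dominated convergence, $\E \, U(x;\bar{x},v)$ is jointly continuous in $(x,\bar{x})$. Hence $\Gamma$
is continuous. By convexity, $\Gamma(\bar{x}) = 0$ if and only if the directional derivative of $\E \, U(\bullet;\bar{x},v)$ at $\bar{x}$
is nonnegative in all feasible directions $d$. By Theorem~\ref{th:danskin}, this derivative is $\theta'(\bar{x};d)$.

For (\ref{eq:rate}) we use the replace-one stability argument of \cite{BE02,SSSS10}. Condition on $x^{\nu}$, and write $N = N_{\nu}$ and
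$f = \E F$. Let $F^*$ and $f^*$ be the minima of $F$ and $f$ on $X$, and let $\wh{x}$ minimize $F$. Replace $v^1$ by an independent copy
$v'$ to obtain a function $F_1$ with minimizer $\wh{x}_1$. By strong convexity,
\[
\| \wh{x} - \wh{x}_1 \|^2 \, \leq \, (F - F_1)(\wh{x}_1) - (F - F_1)(\wh{x}) \, \leq \, \frac{K(v^1) + K(v')}{N} \, \| \wh{x} - \wh{x}_1 \| .
\]
The point $\wh{x}_1$ has the same law as $\wh{x}$ and is independent of $v^1$. By symmetry of the sample,
\[
\E f(\wh{x}) - \E F^* \, = \, \E \left[ \, U(\wh{x}_1;x^{\nu},v^1) - U(\wh{x};x^{\nu},v^1) \, \right] \, \leq \, 2\kappa/N .
\]
Since $\E F^* \leq f^*$, we obtain
\begin{equation} \label{eq:stability}
f^* \, \leq \, \E f(\wh{x}) \, \leq \, \E F^* + 2\kappa/N \, \leq \, f^* + 2\kappa/N .
\end{equation}
Now $\theta(\wh{x}) - \theta(x^{\nu}) \leq f(\wh{x})$ and $f^* = -\Gamma(x^{\nu})$. Taking expectations and summing over $\nu$ proves
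(\ref{eq:rate}). If $\sum_{\nu} 1/N_{\nu} < \infty$, then $\Gamma(x^{\nu}) \to 0$ almost surely, and the last claim follows from the
continuity of $\Gamma$. \eop

\subsection{A randomized version}

Now let $\varphi = \max_{1 \leq i \leq I} \psi_i$ with each $\psi_i$ convex and C$^1$, as in \cite{PRA17}. Define $U_i$ like $U$, but from
the linearization of $\psi_i$ at $(\bar{x},y(\bar{x},v))$. Each $U_i$ is convex in $x$, majorizes $Q(x,v) - Q(\bar{x},v)$, and obeys bounds
of the form $K(v)$. It vanishes at $\bar{x}$ when $\psi_i$ is active. There are $I^{N_{\nu}}$ ways to assign indices to the scenarios, and we
let a single random point make all the choices. Related randomizations appear in \cite{PRA17,GH26}.

\begin{center}
\fbox{\parbox[c]{15.5cm}{{\bf Algorithm II.} Fix a probability measure $\pi$ with support $X$. At iteration $\nu$, draw $w$ from $\pi$ and,
independently, a sample as in Algorithm~I. For each scenario $s$, use in (\ref{eq:master}) the function $U_i$ with the smallest index $i$
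minimizing $U_i(w;x^{\nu},v^s)$. If the minimum of $F$ on $X$ is negative, let $x^{\nu+1}$ be the minimizer. Otherwise let
$x^{\nu+1} = x^{\nu}$.}}
\end{center}

\begin{proposition} \rm
If $\sum_{\nu} N_{\nu}^{-1/2} < \infty$, then almost surely all accumulation points of the iterates of Algorithm~II are d-stationary for
$\theta$ on $X$.
\end{proposition}

\pf Condition on $x^{\nu}$ and $w$, and keep the notation of the previous proof. The summands of $F$ are again independent and identically
distributed, so (\ref{eq:stability}) holds. Evaluating $F$ at the minimizer of $f$ gives $\E \, [ F^* - f^* ]^+ \leq \sqrt{\kappa/N}$.
Together with (\ref{eq:stability}), this shows that $\E \, | F^* - f^* |$ and $\E \, | f(\wh{x}) - f^* |$ are $O(N^{-1/2})$, uniformly in
$(x^{\nu},w)$. The acceptance rule gives
\[
\theta(x^{\nu+1}) - \theta(x^{\nu}) \, \leq \, \min(F^*,0) + | \, f(\wh{x}) - F^* \, | .
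\]
The conditional mean of the right-hand side is at most $\min(f^*,0) + O(N^{-1/2})$. Moreover, $f^* \leq f(w) = p(w,x^{\nu})$, where
\[
p(w,\bar{x}) \, \triangleq \, \E \, \min_{1 \leq i \leq I} U_i(w;\bar{x},v) + \thalf \| w - \bar{x} \|^2 .
\]
As before, $p$ is continuous. Summing over $\nu$ shows that $\sum_{\nu} \int [ -p(w,x^{\nu}) ]^+ d\pi(w)$ is finite almost surely. On that
event, every accumulation point $\bar{x}$ satisfies $p(\bullet,\bar{x}) \geq 0$ on $X$.

Take $w = \bar{x} + td$ with $d$ a feasible direction. Restricting the minimum to the active indices preserves the inequality. Divide by $t$
and let $t \downarrow 0$. By dominated convergence,
\[
0 \, \leq \, \E \, \min_{i \ {\rm active}} \, \left[ \, \Phi'(\bar{x},v + b^i;d) - (a^i)^Td \, \right], \qquad
(a^i,b^i) \, \triangleq \, \nabla \psi_i(\bar{x},y(\bar{x},v)) .
\]
By Theorem~\ref{th:danskin}, this expectation is $\theta'(\bar{x};d)$. \eop

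Unlike (\ref{eq:rate}), this last guarantee is only asymptotic, since a useful point $w$ may be rare in high dimension.

\end{document}
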